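# Facial reduction for nonconvex cone programs under a curvature bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the program

$$\text{(P)}\qquad \mu=\inf\{p(x): g(x)\in -S,\ x\in\Omega\},$$

where $S$ is a convex cone in a finite dimensional space. For convex data, Borwein and Wolkowicz characterized optimality, with no constraint qualification, by a first order test on a minimal face of $S$. We extend their theorem to a class of nonconvex programs. Let $S$ be closed, let $\Omega$ be a Hilbert space, and let $p$ and $g$ have locally uniformly continuous second derivatives. In place of convexity we assume that the Lagrangian $\ell$ satisfies $\ell''\succeq-\kappa\|\ell'\|I$, for some $\kappa$, near each Fritz John point and multiplier. The test then characterizes local optimality. It characterizes global optimality if the feasible set is compact and connected. The facial reduction algorithm and the multiplier theorem extend in local form. The linear dependence on $\|\ell'\|$ is sharp.

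*Mathematics subject classification:* 90C26, 90C46, 90C25.

## 1. Introduction

Our starting point is Theorem 3.2 of Borwein and Wolkowicz (1981a). It replaces the cone of a convex program by a minimal face, and so characterizes optimality without a constraint qualification. The recent extensions by Scott (2025) and by Lin, Liu and Lourenço (2025) retain convexity. For nonconvex programs, Andreani, Haeser, Mito and Ramírez (2023) obtain a facial reduction from a constant rank condition. That condition is a constraint qualification, so it excludes minimizers without Karush–Kuhn–Tucker multipliers. Here we treat programs which may be nonconvex and lack such multipliers at the same time.

Section two fixes the notation. In section three we prove the optimality test under a local midpoint property, for directionally differentiable data on a Banach space and an arbitrary convex cone. In section four we derive that property, for smooth data on a Hilbert space and a closed cone, from a pointwise bound on the Hessian of the Lagrangian. The bound makes no reference to the minimal face. The key step is Lemma 4.1, the main result is Theorem 4.2, and Example 4.3 proves sharpness.

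## 2. Preliminaries

In (P), $X$ is a real Banach space, $Y$ is a Euclidean space, $p:X\to\mathbb R$, $g:X\to Y$, and $\Omega\subset X$ is any set. The convex cone $S\subset Y$ contains $0$ and need not be closed. We write $y\le y'$ when $y'-y\in S$. The dual cone is $S^+$, and $B(a,r)$ is an open ball. The feasible set is

$$A=\Omega\cap g^{-1}(-S),$$

and $a$ always denotes a point of $A$.

The *tangent cone* $T(Z,a)$ of a set $Z\ni a$ is the closed cone of all limits of $(x_k-a)/t_k$, where $x_k\in Z$ and $t_k\downarrow0$. We assume that the directional derivative

$$\nabla g(a;d)=\lim_{t\downarrow0,\ d'\to d}\frac{g(a+td')-g(a)}{t}\tag{2.1}$$

exists for all $d$, and likewise for $p$. These derivatives are then continuous in $d$. The assumption holds for Fréchet differentiable data. It also holds for continuous convex $p$, and for continuous $S$-convex $g$ when $S$ is closed and pointed.

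A *face* of $S$ is a convex subcone $F$ such that $s,s'\in S$ and $s+s'\in F$ imply $s,s'\in F$. It satisfies

$$S\cap\operatorname{span}F=F.\tag{2.2}$$

Each point of $S$ lies in the relative interior of the smallest face containing it. A face properly contained in another has smaller dimension. See Rockafellar (1970), Section 18.

For a face $F$ containing $-g(a)$, put

$$\Omega_F=\Omega\cap g^{-1}(\operatorname{span}F),\qquad Q_F=\operatorname{ri}F+\mathbb R\,g(a).$$

Let $\Lambda_F$ be the set of linear functionals on $\operatorname{span}F$ which are nonnegative on $F$ and vanish at $g(a)$. Then $Q_F$ is an open convex cone in $\operatorname{span}F$ with dual cone $\Lambda_F$. Hence, for $y\in\operatorname{span}F$,

$$\begin{aligned}y\in-Q_F&\iff g(a)+ty\in-\operatorname{ri}F\ \text{ for all small }t>0\\&\iff\lambda y<0\ \text{ for all }\lambda\in\Lambda_F\setminus\{0\}.\end{aligned}\tag{2.3}$$

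## 3. Facial reduction

We begin by localizing the minimal cone and allowing the set of constancy to be curved.

**DEFINITION 3.1.** (a) The smallest face containing $-g(A\cap B(a,r))$ shrinks as $r\downarrow0$, and so is constant for small $r$. This face is the *minimal cone at $a$*, denoted $S^f$. We put $Y^f=\operatorname{span}S^f$, and write $\Omega^f,Q^f,\Lambda^f$ for the sets above with $F=S^f$. A *Slater point* is a feasible $x$ with $g(x)\in-\operatorname{ri}S^f$.

(b) The *generalized cone of constancy* is

$$C^f(a)=\{d\in T(\Omega^f,a):\ g(a)+t\nabla g(a;d)\in-\operatorname{ri}S^f\text{ for all small }t>0\}.\tag{3.1}$$

**PROPOSITION 3.1.** *Let $F$ be a face containing $-g(a)$. If $d\in T(\Omega_F,a)$ and $\nabla g(a;d)\in-Q_F$, then $d\in T(A,a)$, and $a$ is a limit of feasible points $x$ with $g(x)\in-\operatorname{ri}F$. In particular, $C^f(a)\subset T(A,a)$.*

PROOF. Take $x_k\in\Omega_F$ with $(x_k-a)/t_k\to d$. The vectors $y_k=(g(x_k)-g(a))/t_k$ lie in $\operatorname{span}F$ and tend to $\nabla g(a;d)$. By (2.3) there is a fixed $t>0$ with $g(a)+ty_k\in-\operatorname{ri}F$ for large $k$. Once $t_k<t$, convexity of $F$ gives $g(x_k)=g(a)+t_ky_k\in-\operatorname{ri}F$. ∎

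**DEFINITION 3.2.** Given $\kappa\ge 0$, a *near midpoint* of $x$ and $x'$ is a point $z$ with

$$\|z-\tfrac12(x+x')\|\le\kappa\|x-x'\|^2.\tag{3.2}$$

(a) A set $Z\ni a$ *has near midpoints at $a$* if, for some $\kappa$ and $r>0$, any two points of $Z\cap B(a,r)$ have a near midpoint in $Z$.

(b) *The constraint is midpoint regular at $a$* if, for some $\kappa$ and $r>0$, any $x,x'\in A\cap B(a,r)$ have a near midpoint $z\in\Omega$ with

$$g(z)\le(1-\kappa\|x-x'\|)\,\tfrac12\big(g(x)+g(x')\big).\tag{3.3}$$

(c) *The program* (P) *is midpoint regular at $a$* if $z$ in (b) can be chosen so that, in addition,

$$p(z)\le\tfrac12\big(p(x)+p(x')\big).\tag{3.4}$$

We always shrink $r$ so that $\kappa r\le1/8$ and $-g(A\cap B(a,r))\subset S^f$. The point $z$ in (b) is then feasible. Every convex program is midpoint regular, with $\kappa=0$.

**LEMMA 3.1.** *Let $Z$ have near midpoints at $a$.*

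(a) *Let $c,x\in Z\cap B(a,r/3)$. Put $x_0=x$, and let $x_{k+1}\in Z$ be any near midpoint of $c$ and $x_k$. Write $\delta_k=\|x_k-c\|$ and $d_k=2^k(x_k-c)$. Then $x_k\in B(a,r)$, the sequence $d_k$ converges, and*

$$\delta_{k+1}\le\tfrac34\delta_k,\qquad\prod_k(1-\kappa\delta_k)\ge\tfrac23,\qquad\|d_k-(x-c)\|\le16\kappa\delta_0^2.\tag{3.5}$$

(b) *The cone $T(Z,a)$ is convex.*

We call the $x_k$ the *iterates from $x$ towards $c$*.

PROOF. (a) We have $\delta_0<2r/3$ and $\kappa\delta_0\le1/12$. By induction, $\delta_{k+1}\le\delta_k/2+\kappa\delta_k^2\le\frac34\delta_k$ and $x_k\in B(a,r)$. Thus $\sum\delta_k\le4\delta_0$, which gives the bound on the product. Next,

$$\|d_{k+1}-d_k\|\le2^{k+1}\kappa\delta_k^2=2\kappa\delta_k\|d_k\|.$$

Hence $\|d_k\|\le\delta_0e^{8\kappa\delta_0}\le2\delta_0$, and $\sum\|d_{k+1}-d_k\|\le16\kappa\delta_0^2$.

(b) Let $(x^n-a)/t_n\to d$ and $(\bar x^n-a)/\bar t_n\to\bar d$, with $x^n,\bar x^n\in Z$. By symmetry, and after passing to a subsequence, $t_n\ge\bar t_n$. Choose $k(n)\ge0$ with $2^{-k(n)}t_n/\bar t_n\in[1,2)$. We may assume that these ratios tend to some $\theta$.

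Let $\xi^n$ be the $k(n)$-th iterate from $x^n$ towards $a$. By (3.5), $(\xi^n-a)/\bar t_n\to\theta d$. Near midpoints of $\xi^n$ and $\bar x^n$ now show that $\theta d+\bar d\in T(Z,a)$. So the closed cone $T(Z,a)$ meets the open segment between any two of its points, and is therefore convex. ∎

**LEMMA 3.2.** (a) *If the constraint is midpoint regular at $a$, then Slater points are dense in $A\cap B(a,r/3)$.*

(b) *If $A$ is connected and the constraint is midpoint regular at each of its points, then $S^f$ is the smallest face containing $-g(A)$, for every $a\in A$.*

PROOF. (a) For $x\in A$, let $F(x)$ be the smallest face containing $-g(x)$. By (3.3),

$$F(z)\supset F(x)\cup F(x').\tag{3.6}$$

The maximum of $\dim F(x)$ over $A\cap B(a,\rho)$ has a constant value $n$ for small $\rho$. Choose $\rho\le r/3$ so that it equals $n$ for both $\rho$ and $2\rho$. Take $\hat x\in A\cap B(a,\rho)$ with $\dim F(\hat x)=n$.

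For any $x\in A\cap B(a,\rho)$, the near midpoint $z$ of $x$ and $\hat x$ lies in $B(a,2\rho)$. By (3.6) and the choice of $n$, we get $F(\hat x)=F(z)\supset F(x)$. Thus $F(\hat x)=S^f$, and $\hat x$ is a Slater point. By (3.6), so are the iterates from $\hat x$ towards any $c\in A\cap B(a,r/3)$. They converge to $c$.

(b) By (a), the minimal cone at each such $c$ equals that at $a$. It is therefore locally constant on $A$, and hence constant. ∎

**REMARK 3.1.** For convex programs, the existence of a Slater point is Lemma 3.2 of Borwein and Wolkowicz (1981a). Definition 3.2(a) is a local form of the weak convexity of sets studied by Federer (1959) and Vial (1983). Inequalities (3.3) and (3.4) are variants of the convexlike property of Fan (1953). The control (3.2) on the position of $z$ is what allows us to differentiate them.

**THEOREM 3.1.** (a) *If the constraint is midpoint regular at $a$, then $C^f(a)\neq\emptyset$ and*

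$$\overline{C^f(a)}=T(A,a).\tag{3.7}$$

(b) *Conversely, suppose that $g$ has a Lipschitz derivative near $a$, that $A$ has near midpoints at $a$, and that $C^f(a)\ne\emptyset$. Then the constraint is midpoint regular at $a$.*

PROOF. (a) Let $x\in B(a,r/3)$ be a Slater point. Form the iterates from $x$ towards $a$, using (3.3), and put $d(x)=\lim d_k$. Then $d(x)\in T(\Omega^f,a)$ and

$$\nabla g(a;d(x))=\lim2^k\big(g(x_k)-g(a)\big)\in Y^f.$$

By (2.2), the inequalities (3.3) for these iterates hold in the order of $S^f$. So each nonzero $\lambda\in\Lambda^f$ satisfies $\lambda g(x_{k+1})\le\frac12(1-\kappa\delta_k)\lambda g(x_k)$. By (3.5),

$$\lambda\nabla g(a;d(x))\le\tfrac23\lambda g(x)<0.$$

Thus $d(x)\in C^f(a)$, by (2.3).

By Lemma 3.2, every $d\in T(A,a)$ is a limit of quotients $(x^n-a)/t_n$ in which the $x^n$ are Slater points. By (3.5), the vectors $d(x^n)/t_n\in C^f(a)$ also tend to $d$. Proposition 3.1 gives the other inclusion in (3.7).

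(b) Scale $d\in C^f(a)$ so that $y=g(a)+g'(a)d\in-\operatorname{ri}S^f$. Choose $\varepsilon>0$ with $Y^f\cap B(y,4\varepsilon)\subset-S^f$. Since $d\in T(A,a)$, there are $\hat x\in A$ and $t>0$ with both $t$ and $\|(\hat x-a)/t-d\|$ arbitrarily small.

For $c\in A$ near $a$, let $x_k$ be the iterates in $A$ from $\hat x$ towards $c$, and put $\tau_k=2^{-k}t$. By (3.5),

$$\|(x_k-c)/\tau_k-d\|\le\|(\hat x-c)/t-d\|+16\kappa\|\hat x-c\|^2/t.$$

Using the mean value inequality, we can therefore fix $\hat x$ and $t$ so that, for all $c\in A$ sufficiently near $a$ and all $k$,

$$\|x_k-c\|\le(\|d\|+1)\tau_k,\qquad\|(g(x_k)-g(c))/\tau_k-g'(a)d\|\le\varepsilon.$$

Now take distinct $x,x'\in A$ close to $a$. Put $\delta=\|x-x'\|$ and $b=\frac12(g(x)+g(x'))$, and let $c\in A$ be a near midpoint of $x$ and $x'$. Then $\|b-g(a)\|\le\varepsilon$, and $\|g(c)-b\|\le L\delta^2$ for a constant $L>0$. Choose $k$ with $L\delta^2/\varepsilon\le\tau_k<2L\delta^2/\varepsilon$. The vector

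$$\frac{g(x_k)-(1-\tau_k)b}{\tau_k}=\frac{g(x_k)-g(c)}{\tau_k}+\frac{g(c)-b}{\tau_k}+b$$

lies in $Y^f$, within $3\varepsilon$ of $y$. Hence $g(x_k)\le(1-\tau_k)b$. As $\tau_k=O(\delta^2)$ and $b\in-S$, the point $z=x_k$ satisfies (3.2) and (3.3) with a larger constant. ∎

The next lemma is a discrete mountain pass argument.

**LEMMA 3.3.** *Let $A$ be compact and connected, let $p$ be continuous on $A$, and let* (P) *be midpoint regular at each point of $A$. Then every local minimizer is global.*

PROOF. By compactness there is $\delta>0$ with the following property. Any $x,x'\in A$ with $\|x-x'\|<\delta$ admit a point $z\in A$ which satisfies (3.4) and lies within $\frac34\|x-x'\|$ of both. Call a finite sequence in $A$ with steps shorter than $\delta$ a *chain*. Repeated use of the property gives two facts.

1. A chain can be refined to have arbitrarily short steps, without raising the maximum of $p$ on it.
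2. A local minimizer $c$ minimizes $p$ on $A\cap B(c,\delta)$. Indeed, from any $x$ in this set we obtain $x_k\to c$ with $p(x_k)-p(c)\le2^{-k}(p(x)-p(c))$.

Suppose that $a$ is a local minimizer and that $p(x)<p(a)$ for some $x\in A$. Chains from $a$ to $x$ exist because $A$ is connected. Let $\gamma$ be the infimum, over these chains, of the maximum of $p$.

Take a minimizing sequence of chains with steps shorter than $\delta/4$. Delete points until nonconsecutive points are at least $\delta/4$ apart. Compactness then bounds the number of points. Passing to a limit, we get a chain from $a$ to $x$, with steps at most $\delta/4$, on which $p\le\gamma$.

If a point of this chain at level $\gamma$ were a local minimizer, then by fact 2 its neighbours would also be local minimizers at level $\gamma$. This would propagate to $x$, although $p(x)<p(a)\le\gamma$. So no point at level $\gamma$ is a local minimizer, and in particular neither endpoint is at that level. Move each point at level $\gamma$ by less than $\delta/4$ to a feasible point where $p$ is smaller. The resulting chain contradicts the definition of $\gamma$. ∎

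**THEOREM 3.2.** *Let the constraint be midpoint regular at $a$, and consider the test*

$$\{d\in X:\nabla p(a;d)<0\}\cap C^f(a)=\emptyset.\tag{3.8}$$

(a) *The test holds if and only if $\nabla p(a;\cdot)\ge0$ on $T(A,a)$. In particular it holds if $a$ is a local minimizer.*

(b) *If* (P) *is midpoint regular at $a$, the test holds if and only if $a$ is a local minimizer.*

(c) *If $A$ and $p$ are convex, or if the hypotheses of Lemma 3.3 hold, the test holds if and only if $a$ is a global minimizer.*

PROOF. Part (a) follows from (3.7) and the continuity of $\nabla p(a;\cdot)$.

For (b), let $x\in A\cap B(a,r/3)$, and iterate from $x$ towards $a$ using (3.4). The limit $d=\lim d_k$ lies in $T(A,a)$ and satisfies $\nabla p(a;d)\le p(x)-p(a)$. By (a), the test gives $p(x)\ge p(a)$.

For (c), in the convex case the same inequality holds with $d=x-a$ for every $x\in A$. In the other case, combine (b) with Lemma 3.3. ∎

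**REMARK 3.2.** (i) For a convex program, $S^f$ is the minimal cone of Borwein and Wolkowicz (1981a), by Lemma 3.2(b). The directions $d(x)$ above are then simply $x-a$, and they belong to the cone used in their Theorem 3.2. That cone is contained in $C^f(a)$. So we recover their theorem in the setting of section two. They allow $X$ to be locally convex, whereas we need a norm to measure the departure from convexity.

(ii) Suppose that $g$ has a Lipschitz derivative and that $A$ has near midpoints at $a$. This covers convex sets with smooth nonconvex descriptions, which Lasserre (2010) treats under Slater's condition and a nondegeneracy assumption. In this class, midpoint regularity is *necessary* for Theorem 3.2(a) to hold for all linear objectives. If it fails, then $C^f(a)=\emptyset$ by Theorem 3.1(b), so every objective passes the test. But $a$ is then not isolated in $A$, and (3.5) gives $T(A,a)\neq\{0\}$.

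## 4. The curvature bound

From now on $X$ is a Hilbert space, $\Omega=X$, and $S$ is closed. We assume that $p$ and $g$ have uniformly continuous second derivatives near $a$. When $X$ is finite dimensional, this just means that they are of class $C^2$ near $a$.

To treat the constraint and the program together, let $(G,K)$ stand for either

$$(g,\ S)\qquad\text{or}\qquad\big((p-p(a),g),\ \mathbb R_+\times S\big).\tag{4.1}$$

**DEFINITION 4.1.** A unit vector $\bar\lambda\in K^+$ is *critical* if $\bar\lambda G(a)=0$ and $\bar\lambda G'(a)=0$. The *curvature bound* holds at $a$ if, for each critical $\bar\lambda$, there is $\kappa$ such that

$$\lambda G''(x)(v,v)\ge-\kappa\,\|\lambda G'(x)\|\,\|v\|^2\qquad(v\in X)\tag{4.2}$$

for all $x$ near $a$ and all $\lambda\in K^+$ near $\bar\lambda$. We speak of the bound *for the constraint* or *for* (P), according to the choice in (4.1).

For (P), the critical vectors are the normalized Fritz John multipliers. The bound for (P) implies the bound for the constraint.

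**EXAMPLE 4.1.** The bound holds in each of the following cases.

(a) $G$ is $K$-convex. Here $\kappa=0$.

(b) There is no critical vector. For the constraint, this is the qualification of Robinson (1976).

(c) $X=\mathbb R^n$, and all $\lambda G$ with $\lambda\in K^+$ are geodesically convex near $a$ for one smooth Riemannian metric. Then $\lambda G''(x)(v,v)\ge\lambda G'(x)\Gamma_x(v,v)$, where $\Gamma$ denotes the Christoffel symbols. The metric need not be known.

Inequality (4.2) concerns one multiplier at a time. The next lemma turns it into an exact vector inequality, with no assumption on the rank of $G'$.

**LEMMA 4.1.** *Let $K$ be a closed convex cone in a Euclidean space, and let $H$ map $B(a,2r)$ into that space, with uniformly continuous second derivative. Suppose that $\kappa r\le1/4$, and that $H$ satisfies (4.2) for all $x\in B(a,2r)$ and all $\lambda\in K^+$. Then any $x,x'\in B(a,r)$ admit a point $z$ with*

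$$\|z-\tfrac12(x+x')\|\le\tfrac\kappa2\|x-x'\|^2,\qquad\tfrac12\big(H(x)+H(x')\big)-H(z)\in K.\tag{4.3}$$

PROOF. *Step 1: short segments.* For $c\in B(a,2r)$ and $v\in X$ there is $w$ with

$$\|w\|\le\kappa\|v\|^2,\qquad H''(c)(v,v)-H'(c)w\in K.$$

Otherwise the compact convex set $\{H''(c)(v,v)-H'(c)w:\|w\|\le\kappa\|v\|^2\}$ could be strictly separated from $K$. The separating functional would lie in $K^+$ and violate (4.2).

Call $c+w/2$ a *corrected midpoint* of $c-v$ and $c+v$. By Taylor's formula,

$$\operatorname{dist}\Big(\tfrac12\big(H(c-v)+H(c+v)\big)-H(c+w/2),\ K\Big)=o(\|v\|^2),\tag{4.4}$$

uniformly as long as the three points lie in $B(a,2r)$.

*Step 2: approximate solutions.* Let $x,x'\in B(a,3r/2)$ with $\delta=\|x-x'\|<2r$, so that $\kappa\delta\le1/2$. We show that, for each $\varepsilon>0$, some $z$ satisfies the first condition in (4.3) exactly and the second to within distance $\varepsilon$.

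Take a large even $N$, and put $z_i^0=x+(i/N)(x'-x)$ for $0\le i\le N$. Keep the endpoints fixed. For $0<i<N$, let $z_i^{k+1}$ be a corrected midpoint of $z_{i-1}^k$ and $z_{i+1}^k$. Extend $u_i^k=z_i^k-z_i^0$ to an odd, $2N$-periodic function of $i\in\mathbb Z$. With $\eta=2\kappa\delta^2/N^2$, we claim that

$$\|u^k_{i+j}-u^k_{i-j}\|\le2\eta\,j(N-j)\qquad(i\in\mathbb Z,\ 0\le j\le N).\tag{4.5}$$

Taking $i=0$ in (4.5) gives

$$\|u_j^k\|\le\kappa\delta^2/2<r/2.\tag{4.6}$$

So, as long as (4.5) holds, the points stay in $B(a,2r)$ and the construction can continue.

The claim is trivial for $k=0$. Assume it for $k$. The case $j=1$ gives

$$\tfrac12\|z_{i+1}^k-z_{i-1}^k\|\le\delta/N+\eta N\le2\delta/N.$$

Each correction $w/2$ therefore has norm at most $\eta$. Thus, for all $i\in\mathbb Z$,

$$u_i^{k+1}=\tfrac12(u_{i-1}^k+u_{i+1}^k)+e_i^k,\qquad\|e_i^k\|\le\eta.$$

At multiples of $N$ this holds with $e_i^k=0$, by oddness and periodicity. For $0<j<N$ we obtain

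$$\begin{aligned}\|u^{k+1}_{i+j}-u^{k+1}_{i-j}\|&\le\tfrac12\|u^k_{i+j+1}-u^k_{i-j-1}\|+\tfrac12\|u^k_{i+j-1}-u^k_{i-j+1}\|+2\eta\\&\le2\eta\big(j(N-j)-1\big)+2\eta.\end{aligned}$$

For $j=0$ and $j=N$, both sides of (4.5) vanish. This proves the claim.

We now follow the values of $H$. By (4.4), each corrected midpoint incurs an error of at most $\varepsilon_N/N^2$, where $\varepsilon_N\to0$ as $N\to\infty$. For $\lambda\in K^+$ with $\|\lambda\|\le1$, put

$$\alpha_i^k=\lambda\Big(H(z_i^k)-\big(1-\tfrac iN\big)H(x)-\tfrac iNH(x')\Big)-\varepsilon_N\frac{i(N-i)}{N^2}.$$

Then $\alpha_0^k=\alpha_N^k=0$, and $\alpha_i^{k+1}\le\frac12(\alpha_{i-1}^k+\alpha_{i+1}^k)$ for $0<i<N$. Choose $M_N$, independent of $\lambda$, with $\alpha_i^0\le M_N\sin(\pi i/N)$. By induction,

$$\alpha_i^k\le M_N\cos^k(\pi/N)\sin(\pi i/N).$$

Recall that $\operatorname{dist}(y,-K)=\max\{\lambda y:\lambda\in K^+,\ \|\lambda\|\le1\}$. Taking first $N$ and then $k$ large, and using (4.6), we see that $z=z_{N/2}^k$ has the required properties.

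*Step 3: an exact solution.* Let $x,x'\in B(a,r)$, with midpoint $m$ and distance $\delta$. On $B(a,2r)$ define

$$\phi(z)=\operatorname{dist}\Big(H(z)-\tfrac12\big(H(x)+H(x')\big),\,-K\Big),\qquad\rho_k=\operatorname{dist}\big(m,\{\phi<1/k\}\big).$$

By Step 2, $\rho_k$ increases to a limit $\rho\le\kappa\delta^2/2<r/2$. Choose $z_k\in B(m,r/2)$ with $\phi(z_k)<1/k$ and $\|z_k-m\|\to\rho$.

Let $l\ge k$ and $D=\|z_k-z_l\|$. Apply Step 2 to $z_k$ and $z_l$. Since $\operatorname{dist}(\cdot,-K)$ is sublinear, there is a point of $\{\phi<1/k\}$ within $\kappa D^2/2$ of their midpoint. Hence

$$\|\tfrac12(z_k+z_l)-m\|^2\ge\max(\rho_k-\kappa D^2/2,\,0)^2\ge\rho_k^2-\kappa\rho D^2.$$

The parallelogram law now gives

$$\tfrac14D^2\le\tfrac12\|z_k-m\|^2+\tfrac12\|z_l-m\|^2-\rho_k^2+\kappa\rho D^2.$$

As $\kappa\rho\le1/8$, the sequence $z_k$ is Cauchy. Its limit satisfies (4.3). ∎

**REMARK 4.1.** (i) Step 2 is modelled on the curve shortening process of Birkhoff (1917). Estimate (4.5) is a discrete two-point estimate of the kind used by Andrews and Clutterbuck (2009). Step 3 adapts the usual proof that weakly convex sets have nearest points.

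(ii) If $x$ and $x'$ lie in a closed ball $B\subset B(a,r)$, then so does $z$, by the parallelogram law. For finite dimensional $X$ it follows that the closed set $H(B)+K$ is convex. Polyak (2001) proved the convexity of images of small balls when $H'(a)$ is onto. In that case (4.2) holds near $a$ with $K=\{0\}$.

We can now extend the reduction algorithm of Borwein and Wolkowicz (1981c). Although the program is nonconvex, each step is a convex first order problem at $a$.

**THEOREM 4.1.** *Suppose that the curvature bound holds at $a$ for the constraint.*

(a) *The constraint is midpoint regular at $a$. If the bound holds for* (P)*, then* (P) *is midpoint regular at $a$.*

(b) *Start from $F=S$. As long as there is a nonzero $\lambda\in\Lambda_F$ with*

$$\lambda g'(a)d\ge0\quad\text{for all }d\in T(\Omega_F,a),\tag{4.7}$$

*choose one and replace $F$ by $F\cap\ker\lambda$. Every cone $T(\Omega_F,a)$ which occurs is convex, and the process stops at $F=S^f$ after at most $\dim S$ steps.*

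(c) *For each $x\in\Omega^f$ near $a$ there is $d\in T(\Omega^f,a)$ with $\lambda g'(a)d\le\lambda g(x)$ for all $\lambda\in\Lambda^f$. If the bound holds for* (P)*, we may also require $p'(a)d\le p(x)-p(a)$.*

PROOF. Use the second pair in (4.1) if the bound holds for (P), and the first pair otherwise. There are $\kappa,r>0$ such that

$$\lambda G''(x)(v,v)\ge-\kappa\big(\|\lambda G'(x)\|-\lambda b\big)\|v\|^2\tag{4.8}$$

for all $\lambda\in K^+$, $x\in B(a,2r)$, $v\in X$, and all $b\in-K$ near $G(a)$. Indeed, near a critical unit vector this follows from (4.2) and $-\lambda b\ge0$. Near any other unit vector of $K^+$, the bracket is bounded away from zero and $G''$ is bounded. Compactness and homogeneity in $\lambda$ give (4.8).

Shrink $r$ so that $r\le1$ and $\kappa r\le1/8$. For $b$ as above and $c\in B(a,r)$, put

$$H(x)=G(x)-\kappa\|x-c\|^2\,b.\tag{4.9}$$

On $B(a,2r)$ we have $\|\lambda G'(x)\|\le\|\lambda H'(x)\|+|\lambda b|$. So (4.8) yields

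$$\lambda H''(x)(v,v)\ge-\kappa\big(\|\lambda G'(x)\|-|\lambda b|\big)\|v\|^2\ge-\kappa\|\lambda H'(x)\|\,\|v\|^2.$$

Thus Lemma 4.1 applies to every map (4.9).

(a) Let $x,x'\in A$ be close to $a$, let $c$ be their midpoint, and put $y=\frac12(g(x)+g(x'))\in-S$. Take $b=y$ or $b=(0,y)$, as appropriate. Lemma 4.1 gives a near midpoint $z$ with

$$g(z)\le g(z)-\kappa\|z-c\|^2y\le\big(1-\tfrac\kappa4\|x-x'\|^2\big)y.$$

This implies (3.3). For the second pair in (4.1), the first coordinate of (4.3) is (3.4).

(b), (c) Take $c=a$ and $b=G(a)$ in (4.9). The $Y$-component of $H$ is

$$h(x)=g(x)-\kappa\|x-a\|^2g(a).$$

For each pair $x,x'\in B(a,r)$, fix a point $z(x,x')$ satisfying (4.3). Call a face $F\supset S^f$ *admissible* if $z(x,x')\in\Omega_F$ for all $x,x'\in\Omega_F$ sufficiently near $a$. Since $h-g$ takes values in $\mathbb R g(a)$, we have $\Omega_F=h^{-1}(\operatorname{span}F)$, and $\lambda h=\lambda g$ on $\Omega_F$ for $\lambda\in\Lambda_F$. In particular, $S$ is admissible.

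Let $F$ be admissible. Then $T(\Omega_F,a)$ is convex, by Lemma 3.1(b). For $x,x'\in\Omega_F$ near $a$, (2.2) gives

$$s=\tfrac12\big(h(x)+h(x')\big)-h(z(x,x'))\in F.\tag{4.10}$$

Iterate from a point $x\in\Omega_F$ near $a$ towards $a$. By (4.10), $\lambda g(x_k)\le2^{-k}\lambda g(x)$ for $\lambda\in\Lambda_F$. So the limit $d=\lim d_k\in T(\Omega_F,a)$ satisfies

$$\lambda g'(a)d\le\lambda g(x)\qquad(\lambda\in\Lambda_F).\tag{4.11}$$

For the second pair in (4.1), it also satisfies $p'(a)d\le p(x)-p(a)$.

Suppose that a nonzero $\lambda\in\Lambda_F$ satisfies (4.7), and put $F'=F\cap\ker\lambda$. This is a face of smaller dimension. By (4.11), $\lambda g\ge0$ on $\Omega_F$ near $a$. Feasible points near $a$ lie in $\Omega_F$ and satisfy $\lambda g\le0$, so $S^f\subset F'$. If $x,x'\in\Omega_{F'}$ are near $a$, then (4.10) gives

$$0\le\lambda g(z(x,x'))=-\lambda s\le0.$$

Hence $s\in F'$ and $z(x,x')\in\Omega_{F'}$. So $F'$ is admissible.

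The process therefore stops at an admissible face $F$ within $\dim S$ steps. For this face, the convex cone $g'(a)T(\Omega_F,a)\subset\operatorname{span}F$ meets $-Q_F$, since otherwise separation would supply another $\lambda$. By Proposition 3.1, $S^f$ meets $\operatorname{ri}F$, so $F=S^f$. This proves (b), and (4.11) with the sentence following it proves (c). ∎

**THEOREM 4.2.** *Let $X$ be a Hilbert space, $\Omega=X$ and $S$ closed. Let $p$ and $g$ have uniformly continuous second derivatives near the feasible point $a$, and suppose that the curvature bound holds for* (P) *at $a$. Then the following are equivalent:*

(i) *$a$ is a local minimizer of* (P)*;*

(ii) *$\{d\in X:p'(a)d<0\}\cap C^f(a)=\emptyset$;*

(iii) *for some $\lambda\in\Lambda^f$, the point $a$ is a local minimizer of $p+\lambda g$ on $\Omega^f$.*

*If $A$ is compact and connected, and these hypotheses hold at each of its points, then $S^f$ is the smallest face containing $-g(A)$, and* (i)–(iii) *are equivalent to $p(a)=\mu$.*

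*If the bound is assumed at $a$ only for the constraint, then* (i) *still implies* (ii)*, and* (ii) *is equivalent to the existence of $\lambda\in\Lambda^f$ with*

$$p'(a)d+\lambda g'(a)d\ge0\quad\text{for all }d\in T(\Omega^f,a).\tag{4.12}$$

PROOF. Assume first only the bound for the constraint. Theorems 4.1(a) and 3.2(a) show that (i) implies (ii). By (2.3), condition (4.12) also implies (ii).

Suppose that (ii) holds. The cone

$$\{(p'(a)d,\ g'(a)d):d\in T(\Omega^f,a)\}\subset\mathbb R\times Y^f$$

is convex by Theorem 4.1(b), and it misses the open convex cone $(-\infty,0)\times(-Q^f)$. Separation gives $\nu\ge0$ and $\lambda\in\Lambda^f$, not both zero, with $\nu p'(a)d+\lambda g'(a)d\ge0$ on $T(\Omega^f,a)$. Since $C^f(a)\neq\emptyset$ by Theorem 3.1(a), (2.3) rules out $\nu=0$. Dividing by $\nu$ gives (4.12).

Now assume the bound for (P). By (4.12) and Theorem 4.1(c), $p(x)+\lambda g(x)\ge p(a)$ for $x\in\Omega^f$ near $a$. So (ii) implies (iii). Next, (iii) implies (i), because feasible points near $a$ lie in $\Omega^f$ and satisfy $\lambda g\le0$. The global assertions follow from Theorem 4.1(a) and Lemmas 3.2(b) and 3.3. ∎

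The theorem applies to programs which satisfy no constraint qualification and cannot be made convex by a change of variables.

**EXAMPLE 4.2.** Let $X=\mathbb R^3$, $S=\mathbb R^2_+$, $a=0$, and

$$p=2x_1^2+x_2-x_3,\qquad g_1=\max(|x_2|-x_1^2,\,0)^3,\qquad g_2=x_3-x_1^2.$$

These functions are of class $C^2$. For $\ell=\nu p+\lambda_1g_1+\lambda_2g_2$ with nonnegative coefficients,

$$\ell''(x)(v,v)\ge\big(4\nu-2\lambda_1|\partial_2g_1|-2\lambda_2\big)v_1^2.$$

The formulas for $\partial_2\ell$ and $\partial_3\ell$ show that $\lambda_1|\partial_2g_1|$ and $\lambda_2$ are both at most $\nu+\|\ell'(x)\|$. So (4.2) holds everywhere with $\kappa=4$.

Here $S^f=\{0\}\times\mathbb R_+$, $\Omega^f=\{|x_2|\le x_1^2\}$, and $C^f(0)=\{d:d_2=0,\ d_3<0\}$. Test (ii) holds, and (iii) holds with $p+g_2=x_1^2+x_2$. There is no Karush–Kuhn–Tucker multiplier at $0$. Moreover, $A$ has interior points arbitrarily near $0$, while $T(A,0)$ lies in a plane. Hence no $C^1$ change of coordinates makes $A$ convex near $0$.

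Finally, the linear dependence on the gradient in (4.2) is sharp, already for two inequalities in the plane.

**EXAMPLE 4.3.** Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(s)/s\to\infty$ as $s\downarrow0$. We construct a $C^\infty$ program which satisfies Definition 4.1 with $\omega(\|\lambda G'(x)\|)$ in place of $\kappa\|\lambda G'(x)\|$, and for which (ii) holds but (i) fails.

For $t\ne0$ choose $\eta(t)>0$, nondecreasing in $|t|$, such that $\omega(s)\ge s/t^2$ for $0<s<\eta(t)$. Choose an even $C^\infty$ function $\psi$ with $\psi(0)=0$ and $0<\psi''(t)\le\eta(t)/8$ for $t\neq0$. For $\psi''$ one may take a sum of bump functions with sufficiently small coefficients. Then $8|\psi'(t)|\le\eta(t)$ for $0<|t|\le1$. Let $S=\mathbb R^2_+$, $a=0$, and

$$p=x_1,\qquad g_1=\psi(x_2),\qquad g_2=x_2+x_1^3+x_1x_2^2.$$

The only critical vector is $(\nu,\lambda_1,\lambda_2)=(0,1,0)$. For multipliers near it and $x$ near $0$, the Lagrangian satisfies

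$$\ell''(x)\succeq-\lambda_2I,\qquad\partial_1\ell\ge\lambda_2x_2^2,\qquad\partial_2\ell\ge\tfrac12\lambda_2-2|\psi'(x_2)|.$$

It suffices to show that $\omega(\|\ell'(x)\|)\ge\lambda_2$ for small $\lambda_2>0$.

If $|\psi'(x_2)|\le\lambda_2/8$, then $\|\ell'(x)\|\ge\lambda_2/4$, and $\omega(\lambda_2/4)\ge\lambda_2$. Otherwise $x_2\neq0$ and $\lambda_2x_2^2\le\lambda_2<\eta(x_2)$, so that $\omega(\|\ell'(x)\|)\ge\omega(\lambda_2x_2^2)\ge\lambda_2$. Thus the weakened bound holds.

However, $A=\{x_1\le0,\ x_2=0\}$, $S^f=\{0\}\times\mathbb R_+$ and $\Omega^f=\{x_2=0\}$. Since $g'(0)$ vanishes on $T(\Omega^f,0)$, the cone $C^f(0)$ is empty. So (ii) holds, although $0$ is not a local minimizer.

**REMARK 4.2.** (i) In Example 4.3, every stationary point of every Lagrangian with nonnegative multipliers is a global minimizer of that Lagrangian. In other words, all these Lagrangians are invex in the sense of Hanson (1981) and Craven (1981). This qualitative property therefore cannot replace (4.2).

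(ii) Condition (iii) of Theorem 4.2 is a local nonconvex form of the multiplier theorem of Borwein and Wolkowicz (1981b). Example 4.2 shows that Theorem 4.2 is not covered by the constant rank theory of Andreani and others (2023). We do not claim that their hypothesis implies ours.

## References

R. Andreani, G. Haeser, L. M. Mito and H. Ramírez (2023), 'A minimal face constant rank constraint qualification for reducible conic programming', arXiv:2304.13881.

B. Andrews and J. Clutterbuck (2009), 'Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable', *J. Differential Equations* 246, 4268–4283.

G. D. Birkhoff (1917), 'Dynamical systems with two degrees of freedom', *Trans. Amer. Math. Soc.* 18, 199–300.

J. M. Borwein and H. Wolkowicz (1981a), 'Facial reduction for a cone-convex programming problem', *J. Austral. Math. Soc. Ser. A* 30, 369–380.

J. M. Borwein and H. Wolkowicz (1981b), 'Characterization of optimality for the abstract convex program with finite dimensional range', *J. Austral. Math. Soc. Ser. A* 30, 390–411.

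J. M. Borwein and H. Wolkowicz (1981c), 'Regularizing the abstract convex program', *J. Math. Anal. Appl.* 83, 495–530.

B. D. Craven (1981), 'Invex functions and constrained local minima', *Bull. Austral. Math. Soc.* 24, 357–366.

K. Fan (1953), 'Minimax theorems', *Proc. Nat. Acad. Sci. U.S.A.* 39, 42–47.

H. Federer (1959), 'Curvature measures', *Trans. Amer. Math. Soc.* 93, 418–491.

M. A. Hanson (1981), 'On sufficiency of the Kuhn–Tucker conditions', *J. Math. Anal. Appl.* 80, 545–550.

J. B. Lasserre (2010), 'On representations of the feasible set in convex optimization', *Optim. Lett.* 4, 1–5.

Y. Lin, T. Liu and B. F. Lourenço (2025), 'Facial reduction for nice (and non-nice) convex programs', preprint.

B. T. Polyak (2001), 'Convexity of nonlinear image of a small ball with applications to optimization', *Set-Valued Anal.* 9, 159–168.

S. M. Robinson (1976), 'Stability theory for systems of inequalities, Part II: differentiable nonlinear systems', *SIAM J. Numer. Anal.* 13, 497–513.

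R. T. Rockafellar (1970), *Convex analysis* (Princeton University Press).

M. S. Scott (2025), 'Bilateral facial reduction: qualification-free subdifferential calculus and exact duality', arXiv:2510.12244.

J.-P. Vial (1983), 'Strong and weak convexity of sets and functions', *Math. Oper. Res.* 8, 231–259.
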